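# Task Allocation on Networks with Subjective Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester looks for a worker for a single task in a social network, where costs, quality distributions and connections are private. The PEV-based Diffusion Mechanism of Zhang, Zhang and Zhao makes the workers truthful by paying according to the quality that the requester verifies. If only the requester sees this quality, she gains by understating it. We determine how much of that mechanism's welfare can be kept when she must be truthful too. We require dominant strategies for risk-neutral workers, with individual rationality and weak budget balance in expectation at truthful reports. Suppose that the requester has $k\ge2$ neighbours, qualities range from 0 to 1, and her evaluation may change the payoff of an unselected worker by at most $\lambda\ge1$. Then the smallest possible worst-case fraction of welfare lost is
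$$\Theta\left(\frac1{k\lambda}+\frac{k^{3/2}}{2^k}\right).$$
The upper bound holds on every network and burns no money. The lower bound holds on stars, for all randomized mechanisms, even if they burn money. Without the limit $\lambda$, we find the optimal loss on stars exactly. No deterministic mechanism guarantees a positive fraction of the welfare.

## 1 Introduction

A requester with a task to allocate faces two difficulties. The best worker may be known only to that worker's competitors, and a worker may exaggerate how well she will perform. Zhang, Zhang and Zhao [2022] handle both with the PEV-based Diffusion Mechanism, which we call PEV. It rewards invitations, and it pays the selected worker the delivered quality minus a price.

This payment relies on the requester's evaluation. The quality of a design or a translation is often her private judgement, and under PEV every unit of quality that she acknowledges costs her one unit of money. We ask how far PEV can be improved so that the requester is also truthful.

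For this, her total payment must not depend on her evaluation. Whatever a poor evaluation takes from the worker must be burned or passed to other agents, who then hold a bet against the worker. These agents are competitors and inviters, so they can influence whom they bet against. A classical remedy is to exclude one random neighbour of the requester and let her hold the bet. With $k$ neighbours, this loses a $\Theta(1/k)$ fraction of PEV's welfare.

We propose the *Hedged Diffusion Mechanism*, which does much better when larger bets are allowed. It approximates PEV by a sum of $k$ signed terms, each of which ignores one neighbour, and that neighbour holds the bets for her term. The main difficulty is to make the sum a lottery that still rewards invitations, with an error independent of the size of the network.

Our results concern risk-neutral agents and mechanisms that are dominant-strategy truthful for the workers, truthful for the requester, and individually rational and weakly budget balanced at truthful reports.

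- With bets of size at most $\lambda\ge1$, our mechanism reproduces PEV's allocation with probability $1-O(1/(k\lambda)+k^{3/2}2^{-k})$ on every network (Theorem 2).
- Both terms are unavoidable as a loss of welfare (Theorem 3). In particular, an exponentially small loss needs exponentially large bets. With no limit on bets, our bounds coincide on stars and agree asymptotically on trees (Corollary 1).
- No positive guarantee is possible if the mechanism is deterministic, or if individual rationality or budget balance must also hold when workers lie (Proposition 2). PEV has these stronger properties, so giving them up is part of the price of a truthful requester.

### 1.1 Related Work

Payments contingent on execution were studied by Porter et al. [2008] and Zhao et al. [2016]. PEV combines them with the Information Diffusion Mechanism of Li et al. [2017]. These task mechanisms take the observed outcome as reliable. Zhang et al. [2026] use randomization to improve welfare in diffusion auctions, where there is no execution to evaluate.

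In contract theory, subjective evaluation leads to money burning [MacLeod, 2003] or to fixed bonus pools [Baiman and Rajan, 1995]. The use of a third party to break the budget is due to Holmström [1982]. Gonzalez-Morin and Martimort [2026] study procurement from one seller when the buyer privately observes an ex post signal. In our setting every possible third party is a strategic participant in the allocation.

The closest techniques come from auctions whose payments must sum to zero. The random excluded agent is due to Green and Laffont [1979]; see also Nath and Sandholm [2016]. Alternating sums over report profiles appear in Walker [1980], and exponentially small imbalances in Moulin [2009] and Guo and Conitzer [2009]. Long, Mishra and Sharma [2017] find the best budget-balanced auction among those that allocate by the ranks of the bids. The lottery that we use on stars, and its constant $\varepsilon_k$, are theirs. In our model it is the dependence of the payments on quality that must sum to zero. We show that their constant is then optimal among *all* mechanisms, and that its order can be attained on arbitrary networks with strategic invitations. Our reduction to ranks uses Ramsey's theorem in the manner of Moran et al. [1985].

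Section 2 gives the model. Section 3 presents the mechanism and the lower bounds, and Section 4 concludes. Proofs omitted from the text are in the appendix.

## 2 The Model

A requester $s$ has one task. The agents $N=\{1,\dots,n\}$ form a directed or undirected network with her, and $R\subseteq N$ is the set of her $k\ge2$ neighbours. The set $Q$ of quality levels is finite, with $\{0,1\}\subseteq Q\subseteq[0,1]$.

Agent $i$ has a private type $\theta_i=(f_i,c_i,r_i)$, consisting of a distribution $f_i$ on $Q$, a cost $c_i\ge0$ and a neighbour set $r_i$. Let $\mu_i$ be the mean of $f_i$, and call $v_i=\mu_i-c_i$ her *value*. She reports $\theta_i'=(f_i',c_i',r_i')$ with $r_i'\subseteq r_i$, which defines $\mu_i'$ and $v_i'$. The *participants* are the agents reachable from $s$ along reported edges. A *star* is a network in which the members of $R$ have no neighbour but $s$.

**Definition 1 (Mechanism).** A *contract* selects at most one participant as the worker. For each quality $q$ that the requester may announce, it specifies payoffs $p_j(q)$ to the participants and an outlay $P(q)\ge\sum_jp_j(q)$ for the requester. The difference is burned. If no worker is selected, these amounts are constants. A *mechanism* maps the participants' reports to a lottery over contracts with finite expected payments.

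The actual quality is drawn from the worker's true distribution and is seen only by the requester. Her utility is the actual quality (zero if there is no worker) minus her outlay. An agent's utility is her payoff, minus her cost if she is the worker. Everyone maximizes expected utility. We write $x_i(\theta')$ for the probability that $i$ is selected.

**Definition 2 (Admissibility).** A mechanism is *admissible* if it has the following properties.

- *Incentive compatibility (IC).* Reporting her true type maximizes each agent's expected utility, whatever the true types and reports of the others.
- *Individual rationality (IR).* Each agent's expected utility is non-negative when all are truthful.
- *Weak budget balance (WBB).* The requester's expected utility is non-negative when all are truthful.
- *Requester truthfulness.* In every contract used, $P(q)$ does not depend on $q$.

The last condition holds exactly when announcing the actual quality is always optimal for the requester. The other three are evaluated with such announcements. We call IR *strong* if it holds for a truthful agent whatever the others' types and reports. We call WBB *strong* if it holds for all types and reports.

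**Definition 3 (Stake).** The *stake* of an agent $j$ other than the worker is $\max_qp_j(q)-\min_qp_j(q)$. A mechanism has *stakes at most $\lambda$* if every stake in every contract that it uses is at most $\lambda$.

The stake measures the execution risk placed on someone who does not perform the task.

**Definition 4 (Loss).** Let $SW(\theta)=\sum_ix_i(\theta)v_i$, and let $SW_{\rm PEV}(\theta)$ be the same quantity for PEV. The *loss* of an admissible mechanism on a class of networks is the least $\varepsilon\in[0,1]$ such that $SW(\theta)\ge(1-\varepsilon)SW_{\rm PEV}(\theta)$ for all type profiles on these networks.

PEV is not efficient in general, so this benchmark isolates the cost of subjective verification. On stars PEV is efficient. Burned money is not subtracted from $SW$, which only strengthens our lower bounds.

## 3 The Mechanism

We first recall PEV and show why it fails under subjective verification. We then give our mechanism and show that its loss has the optimal order.

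### 3.1 With Objective Verification

Let $H$ be the directed graph of reported edges among the participants, with all edges entering $R$ deleted. Those edges are never needed to reach anyone from $s$. All paths below are in $H$. A path includes its endpoints, and every agent reaches herself.

To break ties, give agent $i$ the *score* $\sigma_i=(v_i',-i)$ and compare scores lexicographically. Leaving the task unallocated has score $\sigma_0=(0,0)$. We write $\bar w$ for the first coordinate of a score $w$. Let $z_d$ be the agent of highest score reachable from $d$.

An *offer* is a pair $(d,w)$ of a participant $d$ and a possible score $w\ge\sigma_0$. It is *active* if $\sigma_{z_d}>w$. Running it means running PEV from $d$ against an outside option $w$.

> **Running the offer $(d,w)$**
>
> 1. If the offer is inactive, select nobody and pay nothing.
> 2. Otherwise let $d=i_1,\dots,i_m=z_d$ be the agents that lie on all paths from $d$ to $z_d$, in order. This is the offer's *sequence*.
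> 3. Let $\omega_l$ be the maximum of $\bar w$ and the reported values of the agents reachable from $d$ while avoiding $i_l$. In particular, $\omega_1=\bar w$.
> 4. Select $i_a$, where $a$ is the first $l<m$ with $v'_{i_l}=\omega_{l+1}$, or $a=m$ if there is none.
> 5. Pay $\omega_{l+1}-\omega_l$ to $i_l$ for each $l<a$, and pay $q-\omega_a$ to $i_a$.

An active offer selects an agent of non-negative reported value, and its payoffs sum to $q-\bar w$.

PEV does nothing if no participant's score exceeds $\sigma_0$. Otherwise it runs the offer $(d,w)$, where $d$ is the first agent lying on all paths from $R$ to the best participant, and $w$ is the highest of $\sigma_0$ and the scores reachable from $R$ while avoiding $d$.

**Theorem 1** (Zhang, Zhang and Zhao [2022]). *With honest evaluation, PEV is IC, strongly IR and strongly WBB.*

**Failure under Subjective Verification.** The outlay $q-\bar w$ makes the requester announce $q=0$. Paying $\mu_i'-q$ to a losing agent when $i$ is selected would make the outlay constant, but it breaks IC.

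**Example 1.** Consider a star with two agents. Agent 1 reports mean 1 and cost $0.4$, although her true quality is always 0. Agent 2 has value $0.7$. If agent 2 is truthful, she is selected and expects $0.1$. If she loses on purpose, she collects $\mu_1'-q=1$.

### 3.2 With Subjective Verification

Our mechanism is a lottery over offers, together with bets whose expected value their holders cannot influence.

For a participant $d$ and $j\in R$, let $b_j^d$ be the highest of $\sigma_0$ and the scores reachable from $j$ in $H-d$. If $j=d$, this is $\sigma_0$. Put
$$L(d,w)=\{j\in R:b_j^d\le w\}.$$
The *view* of $(d,w)$ consists of $L(d,w)$ and the reports of the agents reachable from $L(d,w)$ in $H-d$.

A *weight* $\varphi$ assigns a real number to each offer at each report profile, and at each profile only finitely many of these numbers are non-zero. Its *mass* $\|\varphi\|$ is the sum of $|\varphi(d,w)|$ over the active offers. We need two properties of weights.

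- $\varphi$ is *local* if $\varphi(d,w)$ is determined by $(d,w)$ and its view.
- For $j\in R$, $\varphi$ is *$j$-free* if it depends only on the reports of agents reachable from $R-j$, and vanishes unless $d$ is such an agent.

> **Hedged Diffusion Mechanism**
>
> PARAMETERS: weights $(\nu_j)_{j\in R}$ with sum $\nu\ge0$, and a constant $M$ with $\|\nu\|\le M$ at every profile.
>
> INPUT: a report profile $\theta'$.
>
> 1. For $j\in R$ and each participant $i$, let $y_{ji}$ be the sum of $\nu_j(d,w)/M$ over the active offers that select $i$. Let $x_i=\sum_jy_{ji}$.
> 2. Draw one active offer, choosing $(d,w)$ with probability $\nu(d,w)/M$, and run it. With the remaining probability, do nothing.
> 3. If $i$ is selected and the requester announces $q$, give each $j\in R$ the additional payoff $(y_{ji}/x_i)(\mu_i'-q)$.
>
> OUTPUT: the worker and the payoffs. The requester pays the sum of the payoffs.

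Locality will keep an agent from changing the probability of an offer while she takes part in it. Freeness will keep a neighbour from changing her expected income in step 3. The individual $\nu_j$ may be negative, in which case $j$ may bet in favour of the worker.

We build the weights from the offers that PEV would run with fewer neighbours. A set $T\subseteq R$ *exposes* $d$ if $d$ is reachable from $T$ and no other agent lies on all paths from $T$ to $d$. Define
$$h_T(d,w)=\mathbb I\left[T\text{ exposes }d\text{ and }\max_{j\in T}b_j^d=w\right].$$
This vanishes unless $T\subseteq L(d,w)$, and in that case the view determines it. So $h_T$ is local. It is also $j$-free for every $j\notin T$.

**Example 2.** Take $\nu_j=h_{R-j}/k$ and $M=1$. The mechanism then runs PEV without one random neighbour, as in the scheme of Green and Laffont. By Lemmas 2 and 3 below, it is admissible, has stakes at most 1 and loses at most $3/k$. On stars it loses at most $1/k$, since a best agent of positive value is selected unless she is the one left out.

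To do better, we use the dominator tree [Lengauer and Tarjan, 1979]. Among the agents that reach $d$, the relation "$y$ lies on every path from $x$ to $d$" is the ancestor relation of a tree $\mathcal T_d$ rooted at $d$.

For $d\notin R$, group the members of $R$ that reach $d$ by the child subtree of the root that contains them, and call the groups the *classes* of $d$. Then $T$ exposes $d$ exactly when it meets at least two classes. For $d\in R$, the only class is $\{d\}$, and $T$ exposes $d$ exactly when $d\in T$.

For $U\subseteq R$ and $t\ge1$, let
$$\Gamma_t^U=\sum_{T\subseteq U}(-1)^{|T|-t}\binom{|T|}{t}h_T .$$

We also define a non-negative weight $\Phi_t^U$ that will bound $|\Gamma_t^U|$. Fix $(d,w)$ and let $L=L(d,w)\cap U$. Set $\Phi_t^U(d,w)=0$ if $L$ does not expose $d$. Otherwise, let $Z$ be the set of members of $L$ that do not reach $d$, and let $\mathcal C$ consist of the non-empty intersections of $L$ with the classes of $d$. For $J\subseteq L$, put
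$$J^<=\{j\in J:b_j^d<w\},\qquad \tau(J)=\mathbb I\left[J^<\ne J\text{ and }|J^<|\le t\le|J|\right],$$
and set
$$\Phi_t^U(d,w)=\sum_{C\in\mathcal C}\big(\tau(L)+\tau(Z\cup C)+\tau(Z)\big).$$
Two neighbours that reach $d$ lie in different classes exactly when they jointly expose $d$. Hence $\Phi_t^U$, like $\Gamma_t^U$, is local and is $j$-free for $j\notin U$.

Finally, for $k\ge8$ and $\lambda\ge1$, let $t_0=\lfloor k/2\rfloor$ and $K=\binom{k}{t_0}$. Our weights are
$$g_j=\sum_{t=t_0}^{k-1}\frac{(-1)^{k-1-t}}{k\binom{k-1}{t}}\,\Gamma_t^{R-j}+\frac{\Phi_{t_0}^{R-j}}{(k-t_0-2)K},\qquad \nu_j=g_j+\frac{|g_j|}{\lambda}.\tag{1}$$

The analysis rests on four lemmas, proved in Appendices A.1–A.4. The first is the form of Theorem 1 that we need.

**Lemma 1.** *When a fixed offer is run with honest evaluation, a truthful report maximizes each agent's expected utility and makes it non-negative, whatever the others' types and reports.*

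**Lemma 2.** *Let $T\subseteq R$.*

*(a) If some agent reachable from $T$ has score above $\sigma_0$, exactly one active offer has $h_T=1$. Otherwise none does. For $T=R$, this offer is the one run by PEV.*

*(b) If $h_T(d,w)=1$, then $h_{T-j}(d,w)=1$ for all but at most three $j\in T$.*

**Lemma 3.** *Suppose that each $\nu_j$ is local and $j$-free, and that $\sum_j|\nu_j|\le\lambda\nu$ and $\|\nu\|\le M$ at every profile. Then the Hedged Diffusion Mechanism is admissible, and the stakes in each contract sum to at most $\lambda$. At truthful reports, each bet has expectation zero.*

**Lemma 4.** *For $U\subseteq R$ and $t\ge1$:*

*(a) $|\Gamma_t^U|\le\Phi_t^U$;*

*(b) $\|\Phi_t^U\|\le18k$;*

*(c) $\sum_{j\in R}\Phi_t^{R-j}\ge(k-t-2)\,\Phi_t^R$;*

*(d) if $|U|\ge2$, then $\|\Gamma^U_{|U|}\|\le1$ and $\|\Gamma^U_{|U|-1}\|\le6$.*

Parts (a) and (b) say that although $\Gamma_t^U$ may have exponentially many terms, their cancellation leaves mass $O(k)$ on every network.

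**Theorem 2.** *Let $k\ge8$, $\lambda\ge1$ and*
$$\delta=\frac{144}{k\lambda}+\frac{162k}{K}.$$
*With the weights (1) and $M=1+1/\lambda+\delta$, the Hedged Diffusion Mechanism is admissible, burns no money and has stakes at most $\lambda$. On every network, it runs PEV's offer, if there is one, with probability at least $1/(1+\delta)$. At truthful reports, the welfare, the requester's expected utility and every agent's expected utility are each at least $1/(1+\delta)$ times their values under PEV.*

*Proof.* Each $\nu_j$ is local and $j$-free. Write $g=\sum_jg_j$ and $\hat g=\sum_j|g_j|$, so that $\nu=g+\hat g/\lambda$.

**Non-negativity.** A set $T$ is contained in $R-j$ for $k-|T|$ choices of $j$, and
$$(k-|T|)\binom{|T|}{t}=(k-t)\binom{|T|}{t}-(t+1)\binom{|T|}{t+1}.$$
Therefore $\sum_j\Gamma_t^{R-j}=(k-t)\Gamma_t^R+(t+1)\Gamma_{t+1}^R$. Dividing by $k\binom{k-1}{t}=(k-t)\binom kt=(t+1)\binom{k}{t+1}$ gives
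$$\sum_j\frac{\Gamma_t^{R-j}}{k\binom{k-1}{t}}=\frac{\Gamma_t^R}{\binom kt}+\frac{\Gamma_{t+1}^R}{\binom{k}{t+1}}.$$
So the alternating sum in (1) telescopes when summed over $j$. Since $\Gamma_k^R=h_R$,
$$g=h_R+(-1)^{k-1-t_0}\frac{\Gamma_{t_0}^R}{K}+\frac{\sum_j\Phi_{t_0}^{R-j}}{(k-t_0-2)K}.\tag{2}$$
By Lemma 4(a) and (c), the last term is at least the absolute value of the middle one. Hence $g\ge h_R\ge0$.

**Stakes.** Since $\lambda\ge1$, we have $|\nu_j|=|g_j|+g_j/\lambda$. Using $g\ge0$,
$$\sum_j|\nu_j|=\hat g+g/\lambda\le\hat g+\lambda g=\lambda\nu .$$

**Total Mass.** For $k\ge8$ we have $k-t_0-2\ge k/4$. By Lemma 4(b), the last term of (2) has mass at most $72k/K$. With Lemmas 2(a) and 4(a), this gives $\|g\|\le1+90k/K$.

There are at most $(k-3)/2$ indices $t$ with $t_0\le t\le k-4$, and each has $\binom{k-1}{t}\ge\binom{k-1}{3}$. Thus
$$\sum_{t=t_0}^{k-3}\frac1{\binom{k-1}{t}}\le\frac1{\binom{k-1}{2}}+\frac{(k-3)/2}{\binom{k-1}{3}}=\frac5{(k-1)(k-2)}.$$
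Apply Lemma 4(d) to the terms $t=k-1$ and $t=k-2$ of (1), and Lemma 4(a) and (b) to the rest. For $k\ge8$ we obtain
$$\|\hat g\|\le1+\frac6{k-1}+\frac{90k}{(k-1)(k-2)}+\frac{72k}{K}\le1+\frac{144}{k}+\frac{72k}{K}.$$
Hence $\|\nu\|\le\|g\|+\|\hat g\|/\lambda\le M$. Lemma 3 now gives admissibility and the bound on stakes.

**Performance.** Since $\hat g\ge g\ge h_R$, PEV's offer has weight at least $1+1/\lambda$. Its probability is at least $(1+1/\lambda)/M\ge1/(1+\delta)$. At truthful reports, every other offer gives non-negative welfare and non-negative expected utility to everyone, and the bets have expectation zero. The comparisons with PEV follow. ∎

On stars and trees the constants can be made sharp. Define
$$\varepsilon_k=\min_{2\le\ell\le k,\ \ell\text{ even}}\ \frac{\ell-1}{\binom{k-2}{\ell-1}+\ell}.$$
For example, $\varepsilon_9=1/13$ and $\varepsilon_{20}<0.0002$. By Stirling's formula, the minimizer is $\ell=(1/2+o(1))k$, and $\varepsilon_k=(1+o(1))\sqrt{2\pi}\,k^{3/2}2^{-k}$. The next result is proved in Appendix A.5.

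**Proposition 1.** *Let $k\ge3$, and let $\ell$ attain $\varepsilon_k$. For every $\eta>0$, some admissible mechanism has loss at most $\varepsilon_k+\eta$ on stars and at most $\frac{\ell}{\ell-1}\varepsilon_k+\eta$ on trees.*

### 3.3 Lower Bounds

The following results assume no symmetry and no particular form of payment, and they allow money burning. They use only stars and the qualities 0 and 1. The proofs are in Appendices A.6 and A.7.

**Theorem 3.** *Let an admissible mechanism have loss $\varepsilon$ on the star with $k\ge2$ agents.*

*(a) If it has stakes at most $\lambda$, then $\varepsilon\ge1/(1+(k-1)\lambda)$.*

*(b) Whatever its stakes, $\varepsilon\ge\varepsilon_k$.*

**Proposition 2.** *An admissible mechanism has loss 1 on stars if it is deterministic, or strongly IR, or strongly WBB.*

By Theorem 3(a), Example 2 is exactly optimal on stars when $\lambda=1$. Combining all the bounds gives our main result.

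**Corollary 1.** *For $k\ge2$ and $\lambda\ge1$, the infimum loss on all networks, over admissible mechanisms with stakes at most $\lambda$, is $\Theta(1/(k\lambda)+k^{3/2}2^{-k})$, with absolute constants. With no limit on stakes, the infimum is $\Theta(k^{3/2}2^{-k})$ on all networks, $(1+o(1))\varepsilon_k$ on trees, and exactly $\varepsilon_k$ on stars.*

*Proof.* Theorem 3 gives the lower bounds. The upper bounds follow from Theorem 2, where $K=\Theta(2^k/\sqrt k)$, and from Proposition 1. For $k<8$, the mechanism that does nothing suffices for the $\Theta$ statements. For the star with $k=2$, Example 2 attains $\varepsilon_2=1/2$. ∎

## 4 Conclusion

We have determined, up to constant factors, the welfare cost of making the requester truthful in single-task allocation on networks. It depends on the number of her neighbours and on the risk that unselected agents can bear. It does not grow with the size or depth of the network. The exact constant on general networks remains open. Our incentive guarantees are also unilateral. The requester and a holder of a bet could gain by agreeing on a false evaluation, and it would be interesting to know what can be achieved against such coalitions.

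## References

- S. Baiman and M. Rajan. The informational advantages of discretionary bonus schemes. *The Accounting Review* 70, 1995.
- J. Gonzalez-Morin and D. Martimort. On the (relative) merits of money burning for optimal contracting. TSE Working Paper 1739, 2026.
- J. Green and J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.
- M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior* 67, 2009.
- B. Holmström. Moral hazard in teams. *Bell Journal of Economics* 13, 1982.
- T. Lengauer and R. Tarjan. A fast algorithm for finding dominators in a flowgraph. *ACM TOPLAS* 1, 1979.
- B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.
- Y. Long, D. Mishra and T. Sharma. Balanced ranking mechanisms. *Games and Economic Behavior* 105, 2017.
- W. B. MacLeod. Optimal contracting with subjective evaluation. *American Economic Review* 93, 2003.
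- S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32, 1985.
- H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory* 144, 2009.
- S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.
- R. Porter, A. Ronen, Y. Shoham and M. Tennenholtz. Fault tolerant mechanism design. *Artificial Intelligence* 172, 2008.
- F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30, 1930.
- M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48, 1980.
- X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
- X. Zhang, Y. Zhang and D. Zhao. Task allocation on networks with execution uncertainty. arXiv:2201.05744, 2022.
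- D. Zhao, S. Ramchurn and N. Jennings. Fault tolerant mechanism design for general task allocation. *AAMAS*, 2016.

## A Appendix

### A.1 Proof of Lemma 1

Fix $(d,w)$, an agent $i$ and the others' reports. If $i$ is not reachable from $d$, she gets nothing, so suppose that she is. Let $B$ be the highest of $w$ and the scores reachable from $d$ while avoiding $i$. It does not depend on her report. The offer is active with $i$ on its sequence exactly when some agent reachable from $i$ has score above $B$.

In that case her predecessors on the sequence are the other agents on all paths from $d$ to $i$. Whether one of them is selected does not depend on her report. If one is, she always gets nothing. Suppose that none is.

For $a\ne i$, let $F(a)$ be the maximum of $\bar B$ and the reported values of the agents other than $i$ that are reachable from $i$ while avoiding $a$. Let $S(r_i')=\min_{a\ne i}F(a)$. This is at least $\bar B$ and is non-decreasing in $r_i'$.

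If $i$ has a successor $a^*$ on the sequence, then $a^*$ attains the minimum. Indeed, avoiding a later member of the sequence leaves at least as much reachable, and avoiding any other agent leaves $z_d$ reachable. So $i$ is selected if $v_i'\ge S(r_i')$, and otherwise she is paid $S(r_i')-\bar B$.

Every report thus gives her expected utility $0$, $v_i-\bar B$ or $S(r_i')-\bar B$. Each is at most
$$\max\{v_i,S(r_i)\}-\bar B\ \ge0 .$$
The truthful report attains this bound. If it leaves her off the sequence or leaves the offer inactive, the bound is 0. If it makes her $z_d$, then $v_i\ge S(r_i)$ and she is selected. Otherwise the previous paragraph applies. ∎

### A.2 Proof of Lemma 2

(a) Suppose that $(d,w)$ is active and $h_T(d,w)=1$. Every agent reachable from $T$ is reachable from $d$ or has score at most $w$. So $z_d$ is the best agent reachable from $T$, her score exceeds $\sigma_0$, and $d$ lies on all paths from $T$ to her. As $d$ is exposed, she is the first agent with this property. This determines $d$, and hence $w$.

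Conversely, suppose that the best agent reachable from $T$ has score above $\sigma_0$. The first agent $d$ on all paths from $T$ to her is exposed, and $(d,\max_{j\in T}b_j^d)$ is active. For $T=R$ this is PEV's offer.

(b) Keep one member of $T$ with $b_j^d=w$. Also keep two members from different classes, or $d$ herself if $d\in R$. Any other member can be removed without changing $h_T(d,w)$. ∎

### A.3 Proof of Lemma 3

**The Lottery.** First ignore the bets. Fix $i$ and the others' reports. Say that an offer *involves* $i$ if it is active and she is on its sequence. We claim that if $(d,w)$ involves $i$ under two of her reports, it has the same view under both.

This is immediate if $i=d$. Otherwise, let $A$ be the set of $j\in R$ that reach $i$ in $H-d$. It does not depend on her report. Under either report, the part of a simple path from $d$ to $z_d$ that starts at $i$ avoids $d$. So every $j\in A$ has $b_j^d\ge\sigma_{z_d}>w$ and lies outside $L(d,w)$. For $j\notin A$, the agents reachable from $j$ in $H-d$ and their reports are unaffected by $i$. This proves the claim.

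Now compare the truthful report with a lie, one offer at a time. Every participant under the lie also participates under the truth. By Lemma 1, each offer contributes a non-negative amount to her truthful utility. There are three cases.

- If the offer does not involve her under the lie, it contributes zero under the lie.
- If it involves her only under the lie, her truthful utility from it is zero. By Lemma 1, it contributes at most zero under the lie.
- If it involves her under both reports, locality gives it the same probability under both, and Lemma 1 applies.

Hence the lottery without bets is IC and IR.

**The Bets.** The hypothesis gives $\sum_j|y_{ji}|\le\lambda x_i$. This bounds the sum of the stakes by $\lambda$, and it shows that $y_{ji}=0$ whenever $x_i=0$. The expected income of $j$ in step 3 is therefore
$$\sum_iy_{ji}(\mu_i'-\mu_i).$$
No edge of $H$ enters $j$, so she is not reachable from $R-j$. Since $\nu_j$ is $j$-free, her report affects neither $\nu_j$ nor the outcome of any offer on which $\nu_j$ is non-zero. Thus $y_{ji}$ is independent of her report, and $y_{jj}=0$. Her expected income from the bets is independent of her report, and each bet has expectation zero when all are truthful. So IC and IR are preserved.

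**The Requester.** If $(d,w)$ is drawn and selects $i$, the outlay is $(q-\bar w)+(\mu_i'-q)=\mu_i'-\bar w$. It does not depend on $q$. At truthful reports it leaves the requester the expected utility $\bar w\ge0$. ∎

### A.4 Proof of Lemma 4

We use the notation from the definition of $\Phi_t^U$.

(a) If $L$ does not expose $d$, neither does any subset of $L$, and $h_T(d,w)=0$ for all $T\subseteq U$. Suppose that $L$ exposes $d$. For $d\notin R$, the indicator that $T\subseteq L$ and $T$ exposes $d$ equals
$$\mathbb I[T\subseteq L]-\sum_{C\in\mathcal C}\mathbb I[T\subseteq Z\cup C]+(|\mathcal C|-1)\,\mathbb I[T\subseteq Z].$$
For $d\in R$, it equals $\mathbb I[T\subseteq L]-\mathbb I[T\subseteq Z]$.

Multiplying by $1-\mathbb I[T\subseteq L^<]$ gives $h_T(d,w)$. This replaces each $\mathbb I[T\subseteq J]$ by $\mathbb I[T\subseteq J]-\mathbb I[T\subseteq J^<]$. Since
$$\sum_{T\subseteq J}(-1)^{|T|-t}\binom{|T|}{t}=\mathbb I[|J|=t],$$
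such a difference contributes $\mathbb I[|J|=t]-\mathbb I[|J^<|=t]$ to $\Gamma_t^U(d,w)$. This has absolute value at most $\tau(J)$. Adding the contributions proves (a).

(b) For each $d$, let $L_d=\{j\in U:b_j^d<\sigma_{z_d}\}$. If $(d,w)$ is active, then $L\subseteq L_d$. So only agents $d$ exposed by $L_d$ contribute to the mass. For such $d$, let $\kappa_d$ be the number of classes that meet $L_d$.

Form the $3\kappa_d$ sets in the definition of $\Phi$ with $L_d$ in place of $L$. For active $(d,w)$, each summand of $\Phi_t^U(d,w)$ is $\tau(\{j\in J^*:b_j^d\le w\})$ for the corresponding set $J^*$ in this list. It equals 1 only if $w$ is the $t$-th or $(t+1)$-th smallest of the scores $b_j^d$, $j\in J^*$. Hence $\|\Phi_t^U\|\le6\sum_d\kappa_d$. Agents $d\in R$ contribute at most $k$ to $\sum_d\kappa_d$.

Every other contributing $d$ has $\kappa_d\ge2$. Fix an agent $z$, let $U_z=\{j\in U:z_j=z\}$, and consider such a $d$ with $z_d=z$. If $j\in L_d$ reaches $d$, then $b_j^d<\sigma_z$ implies that $j\in U_z$ and that $d$ is a proper ancestor of $j$ in $\mathcal T_z$.

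Suppose that two such neighbours lie in the subtree of the same child $y$ of $d$ in $\mathcal T_z$. Some path from $d$ to $z$ avoids $y$, because $y$ is not an ancestor of $d$. So every path from either neighbour to $d$ contains $y$, and the two are in the same class of $d$.

Consequently, $d$ has at least $\kappa_d$ children in the subtree of $\mathcal T_z$ formed by $U_z$ and its ancestors. That subtree has at most $|U_z|$ leaves, so the sum of $\kappa_d-1$ over these agents $d$ is at most $|U_z|$. The sets $U_z$ are disjoint and $\kappa_d\le2(\kappa_d-1)$, so agents outside $R$ contribute at most $2k$. Thus $\|\Phi_t^U\|\le18k$.

(c) Take a summand $\tau(J)=1$ of $\Phi_t^R(d,w)$, belonging to $C\in\mathcal C$. Mark $t$ members of $J$, including one outside $J^<$. Mark one member of $C$ and, if $d\notin R$, one member of another set in $\mathcal C$. At most $t+2$ neighbours are marked.

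For every unmarked $j\in R$, the set $L-j$ exposes $d$, the set $C-j$ is non-empty, and $\tau(J-j)=1$. So the corresponding summand of $\Phi_t^{R-j}(d,w)$ equals 1. Distinct summands correspond to distinct summands, which proves (c).

(d) We have $\Gamma_{|U|}^U=h_U$ and $\Gamma_{|U|-1}^U=\sum_{j\in U}(h_{U-j}-h_U)$. By Lemma 2, each $h_T$ has mass at most 1, and all but at most three of the differences vanish on the active offers. ∎

### A.5 Proof of Proposition 1

We have $\ell\le k-1$, since $\ell=2$ gives the ratio $1/k$ and $\ell=k$ gives $(k-1)/k$. Put $B=\binom{k-2}{\ell-1}$ and $t=k-\ell$. In this proof all weights, including $h_T$, are set to zero for $d\notin R$.

For $d\in R$, let $o_r^d$ be the $r$-th highest of the $k-1$ scores $b_j^d$ with $j\ne d$. Define
$$g(d,w)=B\,\mathbb I[w=o_1^d]+\mathbb I[w=o_\ell^d].$$
For $j\ne d$ we have $b_j^d=\max\{\sigma_0,\sigma_{z_j}\}$. So at most $r$ of the offers $(d,o_r^d)$ are active, and $\|g\|\le B+\ell$.

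The first indicator is $h_R(d,w)$. The second is
$$\sum_{|T|\ge2}(-1)^{|T|-1-t}\binom{|T|-2}{t-1}h_T(d,w).$$
To see this, order the $k-1$ scores, breaking ties arbitrarily. The $r$-th smallest is the largest member of $\binom{r-1}{a-1}$ subsets of size $a$, so its total coefficient is
$$\sum_a(-1)^{a-t}\binom{a-1}{t-1}\binom{r-1}{a-1}=\mathbb I[r=t].$$

As $\ell$ is even, $h_R$ has coefficient $-B$ in the second indicator. Thus $g=\sum_{T\ne R}\alpha_Th_T$ for constants $\alpha_T$. Let $\xi=\eta2^{-k}$ and
$$\nu=g+\xi\sum_{T\ne R}h_T=\sum_{T\ne R}(\alpha_T+\xi)h_T .$$
Assign each term to $\nu_j$ for a fixed $j\notin T$. Since $g\ge0$, Lemma 3 applies with $\lambda=1+\max_T|\alpha_T|/\xi$ and $M=B+\ell+\eta$.

On a star, a best agent of positive value is selected with probability at least $(B+1)/M$. On a tree, PEV's offer has $d\in R$ and is drawn with probability at least $B/M$. These give the two bounds. ∎

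### A.6 Proofs of Theorem 3(a) and Proposition 2

Fix an admissible mechanism on the star. Restrict the distributions to $\{0,1\}$, so that a type is a pair $(\mu,c)\in[0,1]\times[0,\infty)$. For a report profile $\theta$, let $u_j(\theta)$ be $j$'s expected utility when these reports are true, and define
$$e_{ji}(\theta)=\mathbb E\big[\mathbb I[i\text{ is selected}]\,(p_j(1)-p_j(0))\big].$$

**Lemma 5.**

*(a) As a function of $\theta_j$, $u_j$ is convex with subgradient $(e_{jj},-x_j)$. In particular, $x_j$ is non-increasing in $c_j$.*

*(b) For $i\ne j$, $e_{ji}$ does not depend on $\theta_j$.*

*(c) $0\le u_j\le SW$. If all means lie in $[1/3,2/3]$, then $\big|\sum_je_{ji}\big|\le3\,SW$ for each $i$.*

*Proof.* Fix the reports $\theta_{-j}$, and let the others' true means be $\tilde\mu_i$. The expected utility of a truthful $j$ is
$$V(\theta_j)=u_j(\theta)+\sum_{i\ne j}e_{ji}(\theta)(\tilde\mu_i-\mu_i).$$
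IC says that $(e_{jj}(\theta),-x_j(\theta))$ is a subgradient of $V$ at every $\theta_j$. Taking $\tilde\mu=\mu$ gives (a).

The difference between the values of $V$ at two types is the integral of this subgradient along the segment joining them. It is therefore independent of $\tilde\mu$. Comparing coefficients of $\tilde\mu_i$ gives (b).

At truthful reports, $SW$ is the sum of all expected utilities, including the requester's, and the expected amount burned. Each of these is non-negative, so each is at most $SW$. Let $\beta(q)\ge0$ be the amount that a contract burns. Since $P$ is constant, $\sum_j(p_j(1)-p_j(0))=\beta(0)-\beta(1)$. If the worker's mean lies in $[1/3,2/3]$, the contract burns at least $|\beta(0)-\beta(1)|/3$ in expectation. Taking expectations over contracts gives (c). ∎

Suppose that the loss is $\varepsilon<1$. For $0<\rho\le1/6$, let $\theta^\rho$ give agent 1 the type $(\frac12,\frac12-\rho)$ and everyone else the type $(\frac12,\frac12)$.

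Against these opponents, $x_1\ge1-\varepsilon$ whenever $v_1>0$. Integrating in $c_1$ and using IR gives $u_1(\theta^\rho)\ge(1-\varepsilon)\rho$. If her mean is lowered to $\frac12-\rho$, all values are zero, and her utility is zero by Lemma 5(c). The subgradient inequality then gives $e_{11}(\theta^\rho)\ge1-\varepsilon$. Since $SW(\theta^\rho)\le\rho$, Lemma 5(c) yields
$$\sum_{j\ne1}|e_{j1}(\theta^\rho)|\ge1-\varepsilon-3\rho.\tag{3}$$

For $j\ne1$, obtain $\theta^{\rho,j}$ from $\theta^\rho$ by changing $j$'s type to $(1,0)$. At that profile, $1-\varepsilon\le SW\le\rho x_1+1-x_1$. Together with Lemma 5(b), this gives
$$x_1(\theta^{\rho,j})\le\frac{\varepsilon}{1-\rho},\qquad e_{j1}(\theta^\rho)=e_{j1}(\theta^{\rho,j}).\tag{4}$$

**Bounded Stakes.** Here $|e_{j1}|\le\lambda x_1$. Combining (3) and (4) and letting $\rho\to0$ gives $1-\varepsilon\le(k-1)\lambda\varepsilon$. This proves Theorem 3(a).

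**Deterministic Mechanisms.** For $\rho<1-\varepsilon$, (4) forces $x_1(\theta^{\rho,j})=0$, and hence $e_{j1}(\theta^\rho)=0$. This contradicts (3) for small $\rho$.

**Strong IR.** Keep the reports $\theta^\rho$, and let agent 1's true mean be 0 or 1. A truthful $j\ne1$ then expects $u_j(\theta^\rho)\mp e_{j1}(\theta^\rho)/2$. Both amounts must be non-negative, so $|e_{j1}(\theta^\rho)|\le2\rho$. This contradicts (3) for small $\rho$.

**Strong WBB.** Keep the reports $\theta^\rho$, and let every true quality be 0. The expected outlay must then be at most zero. By requester truthfulness, it is the same when the reports are true. But agent 1 then incurs a positive expected cost, so the agents' total expected utility is negative, contrary to IR. This completes the proof of Proposition 2. ∎

### A.7 Proof of Theorem 3(b)

We show that on suitable profiles the symmetrized mechanism nearly allocates by rank, with probabilities that satisfy one linear equation.

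**Levels.** Fix $0<\gamma<1$. By Ramsey's theorem [Ramsey, 1930], there is an integer $\Lambda$ with the following property. For every colouring of the $k$-subsets of $\{1,\dots,\Lambda\}$ with $(\lfloor1/\gamma\rfloor+1)^k$ colours, some set of $2k$ elements has all its $k$-subsets of one colour.

Let $\rho_l=\eta(2/\gamma)^l$ and $\rho=\rho_{\Lambda+1}$. Choose $\eta>0$ so small that $\rho\le1/12$ and $12\rho^2/\rho_1\le\gamma$. This is possible because both quantities are proportional to $\eta$.

For $l=1,\dots,\Lambda$, divide $[\rho_l,2\rho_l]$ into $\lceil1/\gamma\rceil$ equal intervals. An agent *at level $l$* has type $(\frac12,\frac12-v)$, where $v$ is drawn uniformly from their left endpoints. Draws are independent. A value at a lower level is at most $\gamma$ times any value at a higher level, and all these values are at most $\gamma\rho$.

**An Alternating Sum.** Fix an agent $i$ and a level $l$. For each $j\ne i$, fix two types $\theta_j^0,\theta_j^1$ that occur at some levels. For $S\subseteq R-i$, let $\theta_{-i}^S$ use $\theta_j^1$ for $j\in S$ and $\theta_j^0$ otherwise. For a function $\psi$ of the profile, write
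$$\Delta\psi(\theta_i)=\sum_{S\subseteq R-i}(-1)^{|S|}\psi(\theta_i,\theta_{-i}^S).$$

Let $\theta_i$ range over the rectangle $[\frac12-2\rho,\frac12]\times I$, where $I=[\frac12-2\rho_l,\frac12-\rho_l]$. By Lemma 5(b), $\Delta e_{ji}=0$ for $j\ne i$. By Lemma 5(c), it follows that $|\Delta e_{ii}|\le3\rho\,2^{k-1}$ on the rectangle.

The changes of $\Delta u_i$ along the four sides sum to zero. By Lemma 5(a), therefore,
$$\frac1{\rho_l}\left|\int_I\Delta x_i(\tfrac12,c)\,dc-\int_I\Delta x_i(\tfrac12-2\rho,c)\,dc\right|\le\frac{12\rho^2}{\rho_l}\,2^{k-1}\le2^{k-1}\gamma .$$

When her mean is $\frac12-2\rho$, agent $i$ has value at most $-\rho$, while the others have values at most $\gamma\rho$. Since $SW\ge0$, we have $x_i\le\gamma$ there. Also, $x_i$ is monotone in $c$ with values in $[0,1]$, so replacing its average over $I$ by its average over our grid changes it by at most $\gamma$. For $i$ at level $l$, we conclude that
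$$\big|\mathbb E\,\Delta x_i\big|\le3\cdot2^{k-1}\gamma.\tag{5}$$
The same bound holds after averaging over draws of the types $\theta_j^0$ and $\theta_j^1$.

**Reduction to Ranks.** Given a set $A$ of $k$ levels, assign them to the agents by a uniformly random bijection. Let $\pi_r(A)$ be the probability that the agent at the $r$-th highest level is selected. Then $\sum_r\pi_r(A)\le1$, and the welfare guarantee gives $\pi_1(A)\ge1-\varepsilon-\gamma$.

Colour $A$ by $(\lfloor\pi_r(A)/\gamma\rfloor)_{r\le k}$, and keep $2k$ levels whose $k$-subsets all have one colour. Let $\pi=\pi(A_0)$ for one such subset $A_0$. Then $|\pi_r(A)-\pi_r|\le\gamma$ for all of them.

Take kept levels $l_1>\dots>l_{k+1}$ and $r<k$. Let $A$ omit $l_{r+2}$ from these levels, and let $A'$ omit $l_r$. Moving the agent at level $l_r$ down to $l_{r+2}$ turns $A$ into $A'$ and changes her rank from $r$ to $r+1$. It only raises her cost. By Lemma 5(a), $\pi_r(A)\ge\pi_{r+1}(A')$, so $\pi_r\ge\pi_{r+1}-2\gamma$.

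Next take $2k-1$ kept levels. Give the middle one to an agent $i$. Pair the $k-1$ lower levels with the $k-1$ higher ones, and give each other agent $j$ one pair, with $\theta_j^0$ at the lower level and $\theta_j^1$ at the higher. At $\theta_{-i}^S$, agent $i$ has rank $|S|+1$. Averaging (5) over all assignments of these roles to the agents gives
$$\left|\sum_{r=1}^k(-1)^{r-1}\binom{k-1}{r-1}\pi_r\right|\le4\cdot2^{k-1}\gamma .$$

Let $\gamma\to0$ along a sequence on which $\pi$ converges. The limit satisfies
$$\pi_1\ge\dots\ge\pi_k\ge0,\qquad\sum_r\pi_r\le1,\qquad\pi_1\ge1-\varepsilon,\qquad\sum_{r=1}^k(-1)^{r-1}\binom{k-1}{r-1}\pi_r=0 .$$

**The Linear Program.** Maximizing $\pi_1$ under these constraints is the program solved by Long, Mishra and Sharma [2017]. We include the short bound. Put $\pi_{k+1}=0$ and $a_\ell=\pi_\ell-\pi_{\ell+1}\ge0$. The last equation becomes
$$\sum_{\ell=1}^k(-1)^{\ell}\binom{k-2}{\ell-1}a_\ell=0.$$
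Adding it to $\pi_1=\sum_\ell a_\ell$ gives
$$\pi_1=\sum_{\ell=1}^k\left(1+(-1)^\ell\binom{k-2}{\ell-1}\right)a_\ell .$$

Let $D=(1-\varepsilon_k)/\varepsilon_k$. Since $\varepsilon_k\le1/k$, we have $D\ge1$. The coefficient of $a_\ell$ is at most $(\ell-1)D$. For even $\ell$ this follows from the definition of $\varepsilon_k$. For $\ell=1$ the coefficient is zero, and for odd $\ell\ge3$ it is at most 1. Hence
$$\pi_1\le D\sum_\ell(\ell-1)a_\ell=D\Big(\sum_r\pi_r-\pi_1\Big)\le D(1-\pi_1).$$
Thus $1-\varepsilon\le\pi_1\le D/(1+D)=1-\varepsilon_k$. ∎
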